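# Counting Concepts in Clustered Federated Learning: Sharp Sample Complexity under Feature and Label Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive clustered Federated Learning (FL) must decide how many clusters to keep. Under the concept-shift-only principle, clients that differ only by feature or label shifts belong together. We determine how much data this decision needs when those shifts are unrestricted. Consider $M$ clients, $d$ feature values, and a fixed number $C$ of classes, at fixed accuracy. Testing whether one cluster suffices takes $(Md)^{2/3+o(1)}$ samples when $M^{1/2}\le d\le M^2$. For every fixed $K\ge2$, testing whether $K$ clusters suffice takes $\widetilde\Theta((Md)^{3/4})$ samples when $M^{1/3}\le d\le M^3$. Knowing when to stop splitting is therefore polynomially harder than knowing whether to start. For fixed $d$ and many clients, exactly $2K\min\{d,C\}$ samples per client are necessary and sufficient. If clients are sampled at random, the optimal total is $\Theta(M^{1-1/(4K\min\{d,C\}-1)})$.

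## 1 Introduction

Clustered FL handles heterogeneous clients by training one model for each group of similar clients (Sattler et al., 2020; Ghosh et al., 2020; Marfoq et al., 2021). The number of groups is rarely known. The HCFL framework (Guo et al., 2025) devotes two of its four tiers to finding it, and argues that the decision should follow an explicit clustering principle. Its *Concept Shift Only Clustering Principle* (CSCP), which originates in FedRC (Guo et al., 2023), separates clients only when the association between their features and labels differs.

**Counting concepts lacks a statistical theory.** HCFL$^+$ implements CSCP by thresholding distances between class prototypes. Its convergence analysis takes the clusters as given. This leaves a basic question: how many samples does *any* method need to find the number of clusters that CSCP prescribes?

**Client-specific shifts are the obstacle.** Each client has its own feature distribution, so there are about $Md$ nuisance parameters. With fewer samples than that, a test has to rely on the occasions when one client sees the same feature value twice. We show that two nearly identical concepts can imitate the evidence from these repetitions while remaining undetectable by other means. One concept cannot.

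Our contributions are as follows.

- For every fixed $K\ge2$, we prove upper and lower bounds with exponent $3/4$ that match up to logarithms (Theorem 1).
- For $K=1$, we prove that the exponent is $2/3$ (Theorem 2). When $M=d$, the costs are thus $M^{4/3+o(1)}$ for one cluster and $M^{3/2+o(1)}$ for two.
- For many clients with little data each, we find the exact number of samples required per client and the exact order of the total (Theorem 3).

We assume no separation between concepts, no overlap between clients, and no lower bound on any probability.

## 2 Related Works

Adaptive clustered FL splits or merges clusters using distances between gradients, parameters or prototypes (Sattler et al., 2020; Guo et al., 2025). Ibrahim et al. (2026) estimate a global number of mixture components when the local numbers are known. Oda (2026) proposes a discrepancy that separates covariate shift from concept shift. Our formalization of CSCP is the factorizable joint shift of He et al. (2022); see also Tasche (2026). We know of no earlier minimax result for the number of clusters under these shifts.

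When clusters are defined by entire client distributions, Levi et al. (2013) study how to test clusterability. Vandermeulen and Scott (2019) show that $2K$ samples per client are necessary and sufficient to determine a mixture of $K$ distributions. Theorem 3(a) is the counterpart for CSCP, where each cluster is a continuum of distributions.

For $K=1$, our null hypothesis is the absence of three-way interaction (Bartlett, 1935). Canonne et al. (2018) treat its submodel of conditional independence, obtaining the rate $M^{6/7}$ for bounded alphabets and fixed accuracy. Theorem 3(b) uses their scheme of unbiased polynomial statistics and moment matching. Under CSCP the exponent also depends on the numbers of classes and clusters.

Several other tools are borrowed:

- flattening and the heavy/light construction (Diakonikolas and Kane, 2016);
- moment matching of Poisson mixtures (Wu and Yang, 2019);
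- second-moment bounds for planted low-rank signals (Banks et al., 2018);
- noise-contrastive classification (Gutmann and Hyvärinen, 2010);
- higher-order bias correction and double cross-fitting (Robins et al., 2008; Newey and Robins, 2018);
- contractive leverage reweighting (Cohen and Peng, 2015).

## 3 Revisiting Cluster Number Determination under CSCP

### 3.1 Concepts

A federation is a probability table $p(i,x,y)=\pi_iP_i(x,y)$ on $[M]\times[d]\times[C]$. Here $\pi_i$ is the weight of client $i$ and $P_i$ is its distribution.

A feature shift changes $P(x)$ and preserves $P(y\mid x)$, so it multiplies $P$ by a function of $x$. A label shift multiplies $P$ by a function of $y$. CSCP ignores any combination of the two.

**Definition 1.** The set $\mathcal H_K$ of federations with at most $K$ concepts is the closure of the set of probability tables
$$p(i,x,y)=a_i(x)\,b_i(y)\,\kappa_{k(i)}(x,y),$$
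where all factors are positive and $k:[M]\to[K]$.

The closure allows missing classes, disjoint feature supports and deterministic labels.

### 3.2 The Decision Problem

**Definition 2.** $N_K(M,d)$ is the least number of independent samples from $p$ needed to distinguish $p\in\mathcal H_K$ from $\mathrm{TV}(p,\mathcal H_K)\ge\varepsilon$, with both error probabilities at most $1/3$.

A method that determines the number of clusters should use no more clusters than there are concepts, and enough to describe $p$ within $\varepsilon$. Any such method solves this test. Conversely, given a fixed upper bound on the number of concepts, the smallest $K$ accepted by amplified tests has both properties.

Throughout, $K\ge1$, $C\ge2$ and $\varepsilon$ are fixed, and constants in $\lesssim$ may depend on them. Upper bounds hold for every $\varepsilon>0$. Lower bounds hold for $\varepsilon$ below a positive constant that depends only on the other fixed parameters.

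## 4 The Sample Complexity of Counting Concepts

### 4.1 Two or More Concepts

**Theorem 1.** For $K\ge2$ and $M,d\ge K+1$,
$$\frac{(Md)^{3/4}}{\log^3(Md)}\ \lesssim\ N_K(M,d)\ \lesssim\ \big(M+d+(Md)^{3/4}\big)\log^{2C+8}(Md).$$

To see where the exponent comes from, call a pair $(i,x)$ a *stratum*. A misfit spread over all strata appears in about $N^2/(Md)$ pairs of samples from a common stratum. Two close concepts create a rank-one pattern across clients and features, which also correlates such pairs. The rank-one structure is invisible until its total energy reaches $\sqrt{Md}$. Equating the two quantities gives $N=(Md)^{3/4}$.

The matching test forms two independent residuals at each repeated stratum and takes their inner product. It removes the bias caused by the parameters along the longer side of the table. It then minimizes over the remaining parameters, at a cost of $\widetilde O(\sqrt{Md})$.

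### 4.2 One Concept

**Theorem 2.** For $M,d\ge2$ and every fixed $\eta>0$,
$$(Md)^{2/3}\ \lesssim\ N_1(M,d)\ \lesssim_\eta\ (Md)^{\eta}\big(M+d+(Md)^{2/3}\big).$$

With one concept there is no hidden assignment, and the bias from all parameters can be removed to any polynomial order.

**Remark.** Let $M=d$. Then $M^{1.4}$ samples suffice to decide whether the initial cluster should be split. They do not suffice, for any distance metric or splitting rule, to decide whether two clusters are enough.

### 4.3 Many Clients with Few Samples

**Theorem 3.** Fix also $d\ge2$, put $\ell=\min\{d,C\}$, and let $M\to\infty$.

**(a)** Suppose $\pi$ is uniform and each client supplies exactly $t$ independent samples. If $t\ge2K\ell$, some test has error probabilities tending to zero. If $t<2K\ell$, the two worst-case error probabilities of every test sum to at least $1-o(1)$.

**(b)** $N_K(M,d)=\Theta\big(M^{1-1/(4K\ell-1)}\big)$.

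For three clusters, ten classes and $d\ge10$, the threshold is 60 samples per client. It is 6 when every kind of shift starts a new cluster.

## 5 Conclusion and Limitations

We determined the data needed to count concepts under unrestricted feature and label shifts, and found a polynomial gap between one cluster and two. The results concern finite feature spaces, hard assignments, and fixed $K$, $C$ and $\varepsilon$. The bounds in Theorems 1 and 2 need not match outside the ranges stated in the abstract. Their tests use exhaustive search or exact counting, and we leave open whether polynomial-time tests attain the same rates.

# Appendix

- **Appendix A** collects notation and common tools.
- **Appendix B** proves the lower bounds in Theorems 1 and 2.
- **Appendices C and D** prove the upper bounds in Theorems 1 and 2, respectively.
- **Appendix E** proves Theorem 3.

## A Definitions and Preliminary Lemmas

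Write $D=Md$, $n=\max\{M,d\}$ and $m=\min\{M,d\}$. We may assume that $n$ is large. A stratum $e$ has mass $w_e$ and label distribution $p_e$. Unmarked norms are Euclidean, and labels are identified with basis vectors of $\mathbb R^C$ when convenient.

A Poisson sample with intensity table $\mu$ has independent Poisson cell counts with means $\mu$. Given its size, it is an independent sample from $\mu/\|\mu\|_1$. Passing between Poisson and fixed sample sizes therefore costs only a constant factor.

Let $c$ be an oriented simple cycle in the complete bipartite graph on features and labels. Its edges alternate between two sets $c^+$ and $c^-$. Write $P^{c^\pm}$ for the product of $P$ over $c^\pm$. Two clients with the same concept satisfy
$$P_i^{c^+}P_{i'}^{c^-}=P_i^{c^-}P_{i'}^{c^+}.\tag{1}$$
This identity survives rescaling and limits. Thus, in any multiple of a table in $\mathcal H_K$, every set of $K+1$ clients contains two that satisfy (1) for all $c$.

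Arrange the strata into *rows* $u\in[n]$ and *columns* $v\in[m]$. For the positive tables in Definition 1, the label laws in each row have the form
$$q(y\mid v)\propto\exp\big(f_k(v,y)+b(g(v),y)\big).\tag{2}$$
The parameter $\psi=(f,g)$ is shared between rows, while $(k,b)$ belongs to the row. Specifically:

- If rows are clients, then $g\equiv1$, $k\in[K]$ and $f_k=\log\kappa_k$.
- If rows are features, then $k=1$, the map $g:[m]\to[K]$ is the assignment, and $f_1(v,\cdot)=\log b_v$.

Conversely, any such label laws, with any stratum masses, give a table in $\mathcal H_K$.

**Lemma A.1.** There is a set $\Psi$ of shared parameters with $\log|\Psi|\lesssim m\log n$, and for each $\psi\in\Psi$ a set $\mathcal F_\psi$ of $n^{O(1)}$ functions of the form (2), with the following property. Every table in $\mathcal H_K$ is within total variation $O(n^{-4})$ of a table whose rows of label laws all lie in one $\mathcal F_\psi$.

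*Proof.* Define the *pattern* of $q$ by comparing every log-odds $\log(q(y\mid v)/q(y'\mid v))$ with every point of $n^{-4}\mathbb Z\cap[-n,n]$. Functions with equal patterns differ by $O(n^{-4})$.

Recall that $h$ affine functions on $\mathbb R^j$ have at most $(2h+1)^j$ sign vectors. Since $b$ has bounded dimension, each $\psi$ realizes $n^{O(1)}$ patterns.

Given $\psi$ and $k$, a pattern is a system of weak and strict difference constraints on $b$. Its feasibility depends only on the signs of the sums of the bounds around cycles of at most $C$ labels. These sums belong to a fixed list of $n^{O(1)}$ affine functions of $f\in\mathbb R^{O(m)}$. There are $\exp(O(m\log n))$ possibilities for $g$ and these signs. Choose one $\psi$ for each possibility, and one function for each pattern it realizes. ∎

Our tests use at most $n^3$ samples. In Appendices C and D we may therefore assume, under the null, that the rows of $p$ lie exactly in some $\mathcal F_{\psi^*}$.

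**Lemma A.2.** Consider a Poisson sample with stratum intensities $\mu_e$ and label laws $q^*$ in a finite class $\mathcal F$. Let $\|q-q'\|_{\rm s}^2$ be the sum of $\|q_e-q'_e\|^2$ over the sample, and let $\hat q$ be the least-squares fit. For $\delta\le1/2$, with probability at least $1-\delta$,
$$\|\hat q-q^*\|_{\rm s}^2\lesssim\log\frac{|\mathcal F|}{\delta},\qquad \sum_e\mu_e\|q_e-q'_e\|^2\lesssim\|q-q'\|_{\rm s}^2+\log\frac{|\mathcal F|}{\delta}\quad\text{for all }q,q'\in\mathcal F.$$

*Proof.* Given the sampled strata, $q$ fits at least as well as $q^*$ only if $2\sum\langle Y-q^*_e,q_e-q^*_e\rangle\ge\|q-q^*\|_{\rm s}^2$. By Hoeffding's inequality this has probability $\exp(-\Omega(\|q-q^*\|_{\rm s}^2))$. For fixed $q,q'$, the second claim is the lower-tail Chernoff bound. Take union bounds. ∎

We also use the following consequence of the matrix Bernstein inequality (Tropp, 2012). Suppose independent matrices of dimension $n^{O(1)}$ satisfy $0\preceq X_j\preceq\delta B$ and $\sum_j\mathbb EX_j\preceq B$. Then, except with probability $n^{O(1)}e^{-\Omega(1/\delta)}$,
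$$-B/2\preceq\sum_j(X_j-\mathbb EX_j)\preceq B/2.\tag{3}$$

## B Lower Bounds

### B.1 Preliminary Lemmas

Each lower bound uses two priors on intensity tables of total mass at least $N\to\infty$. After normalization, the first lies in $\mathcal H_K$ and the second is $\varepsilon$-far with probability $1-o(1)$. If their Poisson samples are within total variation $1/10$, then $N_K\ge N/2$.

For Theorems 1 and 2 we use only two labels, $\pm1$. A stratum with intensity $\lambda$ and *bias* $b$ has cell intensities $\lambda(1\pm b)/2$.

**Lemma B.1.** Let $M,d\ge K+1$ and $\alpha D\to\infty$. Fill the strata independently with intensities in $[\alpha,1]$ of mean at most $2\alpha$. Suppose each of the two outcomes "intensity $\alpha$, bias $\pm1/2$" has probability at least $1/4$. Then the normalized table is $\Omega(1)$-far from $\mathcal H_K$ with probability $1-o(1)$.

*Proof.* Choose $\Omega(D)$ disjoint blocks of $K+1$ clients and $K+1$ features. With probability $1-o(1)$, a constant fraction have intensity $\alpha$ everywhere, bias $1/2$ on the diagonal, and bias $-1/2$ elsewhere.

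Take any two clients in such a block, together with their diagonal features. All four factors on one side of (1) equal $3\alpha/4$, and all four on the other side equal $\alpha/4$. Reaching a multiple of a table in $\mathcal H_K$ therefore changes some cell of each such block by at least $\alpha/4$. The total intensity is at most $3\alpha D$ with probability $1-o(1)$. ∎

**Lemma B.2.** Let $\Pi_0,\Pi_1$ be priors on distributions over a fixed finite set, with $\mathbb E_{\Pi_0}P^{\otimes j}=\mathbb E_{\Pi_1}P^{\otimes j}$ for $j<t$. Fix a positive distribution $U$ on that set. Fill $B$ blocks independently. With probability $\alpha$, a block has intensity $U$. Otherwise it has intensity $\alpha P$, where $P\sim\Pi_h$.

If $\alpha=cB^{-1/(2t-1)}$ for a small constant $c$, the Poisson samples for $h=0,1$ are within total variation $1/10$.

*Proof.* In one block, any ordered sample of length $j$ has probability at least $\alpha e^{-1}(\min U)^j/j!$ under both priors. The two probabilities agree for $j<t$, and otherwise differ by at most $\alpha^j/j!$. The $\chi^2$ divergence per block is thus $O(\alpha^{2t-1})$. The claim follows by independence. ∎

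### B.2 Main Results

**Proof of the lower bound in Theorem 2.** Apply Lemma B.2 to the $D$ strata with $t=2$. Let $U$ and $\Pi_0$ be the unbiased coin, and let $\Pi_1$ choose bias $\pm1/2$ uniformly. The first table lies in $\mathcal H_1$, and Lemma B.1 applies to the second. Both have total intensity at least $\alpha D=cD^{2/3}$. ∎

**Proof of the lower bound in Theorem 1.** Set
$$J=\lceil\log D\rceil,\qquad\alpha=D^{-1/4}J^{-3},\qquad\delta^2=\alpha J^5,\qquad\lambda_j=j^2/J^2\quad(j\in[J]).$$
The Lagrange weights $l_j=\prod_{i\ne j}i^2/(i^2-j^2)$ satisfy
$$\sum_jl_jQ(\lambda_j)=Q(0)\quad(\deg Q<J),\qquad|l_j|=\frac{2(J!)^2}{(J-j)!(J+j)!}\le2.\tag{4}$$

*The priors.* Under both priors, each stratum independently has intensity $\alpha$ with probability $1-\alpha$, and intensity $\lambda_j$ with probability $\alpha/J$ for each $j$.

Under the null, draw independent uniform signs $\sigma_i,\tau_x$ and give stratum $(i,x)$ the bias $\delta\sigma_i\tau_x$. This table has at most two concepts.

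Under the alternative, the biases have independent uniform signs. Their squares are $1/4$ at intensity $\alpha$, and
$$v_j=\delta^2-\frac{\alpha Jl_j}{4\lambda_j^2}\in[\delta^2/2,\,3\delta^2/2]$$
at intensity $\lambda_j$. This table is far from $\mathcal H_K$ by Lemma B.1.

Let $Q_\pm$ be the law of the data in one stratum with bias $\pm\delta$, averaged over its intensity. Put $\bar Q=(Q_++Q_-)/2$. We compare both priors with $\bar Q^{\otimes D}$.

*The null is close to $\bar Q^{\otimes D}$.* By convexity of squared Hellinger distance, with $\lambda$ the random intensity,
$$\beta:=\chi^2(Q_+\|\bar Q)\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le2\,\mathbb E\Big[1-e^{-\lambda(1-\sqrt{1-\delta^2})}\Big]\le4\alpha\delta^2.$$
The second moment of the likelihood ratio is
$$\mathbb E\prod_{i,x}(1+\beta\sigma_i\tau_x)\le\mathbb E\exp\Big(\beta\sum_i\sigma_i\sum_x\tau_x\Big)\le(1-\beta^2D)^{-1/2}.$$
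Since $\beta^2D\le16/J^2$, this tends to one.

*The alternative is close to $\bar Q^{\otimes D}$.* Its data law is a product $Q'^{\otimes D}$. At intensity $\lambda$ and bias $\pm b$ with a uniform sign, a label sequence $y\in\{\pm1\}^k$ has probability
$$\frac{e^{-\lambda}\lambda^k}{k!\,2^k}\Big(1+b^2e_2(y)+O(2^kb^4)\mathbf 1_{k\ge4}\Big),\qquad e_2(y)=\sum_{i<j}y_iy_j.$$
So $Q'$ and $\bar Q$ agree for $k<2$. For $k\ge2$, the quantity $k!\,2^k(Q'-\bar Q)(y)$ equals
$$e_2(y)\Big[(1-\alpha)e^{-\alpha}\alpha^k\big(\tfrac14-\delta^2\big)-\frac{\alpha^2}4\sum_jl_je^{-\lambda_j}\lambda_j^{k-2}\Big]+O\big(2^k(\alpha^4+\alpha\delta^4)\big).$$

For $k\le J/2$, expand the exponential and use (4). The sum over $j$ equals $\mathbf 1_{k=2}$ up to $2J\sum_{i\ge J/2}1/i!=D^{-\omega(1)}$. For larger $k$, its absolute value is at most $2J$. The leading terms at $k=2$ cancel, so
$$k!\,2^k|Q'-\bar Q|(y)\lesssim2^k\big(\alpha^3J^{10}+\alpha^2J\,\mathbf 1_{k>J/2}\big).$$
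The intensity $\lambda_J=1$ gives $k!\,2^k\bar Q(y)\ge\alpha2^{-k}/(eJ)$. Consequently,
$$\chi^2(Q'\|\bar Q)\lesssim\sum_k\frac{8^k}{k!}\big(\alpha^5J^{21}+\alpha^3J^3\mathbf 1_{k>J/2}\big)=o(1/D).$$
The two data laws are therefore at distance $o(1)$. Both tables have total intensity at least $\alpha D=D^{3/4}/J^3$. ∎

## C The Upper Bound for $K$ Concepts

### C.1 The Test

Let $\gamma>0$ be a small constant depending on $C$ and $\varepsilon$. Put
$$\Lambda=\log^{C+4}n,\qquad N=\Lambda^2(n+D^{3/4}),\qquad L=\min\{N,N^2/D\}\ge\Lambda^2\sqrt D.$$
Draw four independent Poisson samples of intensity $Np$: a pilot sample, a main sample, and auxiliary samples $A$ and $B$. Within each stratum, divide the main sample into as many disjoint pairs as possible. Pair $j$ has labels $Y_j^A,Y_j^B$.

Perform the following steps for each $\psi\in\Psi$ and each row $u$.

**Step 1: Localize.** Let $\hat q$ be the least-squares fit in $\mathcal F_\psi$ to the pilot points of the row. For a large constant $c_0$, put
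$$\mathcal B=\{q\in\mathcal F_\psi:\|q-\hat q\|_{\rm s}^2\le c_0\log n\}.$$
For each index $k$ occurring in $\mathcal B$, choose one member $q^k$ with that index. For each $(g_0,y_0,y)$, also choose members of $\mathcal B$ with index $k$ that maximize and minimize $b(g_0,y)-b(g_0,y_0)$.

Call these $O(1)$ functions the *witnesses*. A column $v$ is *settled* in this row if every witness is within $\gamma$ of $\hat q$ at $v$. By the definition of $\mathcal B$, unsettled columns contain only $O(\log n)$ pilot points of the row.

**Lemma C.1.** On settled columns, every $q\in\mathcal B$ is within $c_1\gamma$ of $\hat q$, where $c_1\ge1$ depends only on $C$. There is also a linear space $V$ of dimension $O(\log^Cn)$, determined by $\psi$ and the pilot, that approximates every coordinate of every $q\in\mathcal B$ within $n^{-20}$ on those columns.

*Proof.* Fix $k$ and classify columns by $g(v)$ and $y_0=\arg\max_yq^k(y\mid v)$. Since $q^k(y_0\mid v)\ge1/C$, the witnesses' odds against $y_0$ are within $O(\gamma)$ of those of $q^k$ at a settled column. The odds of any member of $\mathcal B$ with index $k$ lie between those of two witnesses. This proves the first claim.

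Within one class of columns, there are constants $t_y$, with $t_{y_0}=1$, such that
$$q(y\mid v)=\frac{t_yq^k(y\mid v)}{Z(v)},\qquad Z(v)=\sum_yt_yq^k(y\mid v)=\frac{q^k(y_0\mid v)}{q(y_0\mid v)}.$$
At settled columns, $Z\in[1/2,3/2]$. Replacing $1/Z$ by $\sum_{j<J}(1-Z)^j$ changes $q$ by at most $2^{-J}$. Take $J=\lceil20\log_2n\rceil$. Let $V$ be spanned, over all $k$, by class indicators times monomials of degree at most $J$ in $q^k(\cdot\mid v)$. ∎

**Step 2: Predict.** Carry out this step separately for $A$ and $B$. Let $(v_a,Y_a)$ be the auxiliary points of the row in settled columns. For settled $v$, define
$$\lambda(v)=\min\Big\{\sum_ac_a^2:\ \sum_ac_ah(v_a)=h(v)\text{ for all }h\in V\Big\},$$
with $\min\emptyset=\infty$. If $v$ is settled and $\lambda(v)\le\log^{-2}n$, set $\chi(v)=1$ and $U(v)=\sum_ac_aY_a$, using the minimizer. Otherwise set $\chi(v)=0$ and $U(v)=\hat q(v)$.

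If $v$ is added to the design, its leverage is $\lambda(v)/(1+\lambda(v))$. The leverages of a design sum to at most $\dim V$. The Poisson identity $\mu\,\mathbb Eh(X+1)=\mathbb E[Xh(X)]$, for $X\sim\mathrm{Poi}(\mu)$, therefore gives
$$\sum_{v\text{ settled}}Nw_{uv}\,\mathbb E\min\{1,\lambda(v)\}\le2\dim V.\tag{5}$$

**Step 3: Safeguard.** Again treat $A$ and $B$ separately. Reset $\chi\equiv1$ and $U\equiv\hat q$ on the row if any of the following holds for its pairs:

- More than $\Lambda$ pairs have $\chi=0$.
- The sum of $\|U-\hat q\|^2$ over the pairs exceeds $\Lambda$.
- Some pair has $\|U-\hat q\|>2c_1\gamma$.

**Step 4: Compare residuals.** Put $R_j^A=\chi_j^A(Y_j^A-U_j^A)$, and likewise for $B$. Summing over all rows, let
$$T(\psi)=\sum_j\langle R_j^A,R_j^B\rangle.$$
Accept if $\min_\psi T(\psi)\le cL$, for a sufficiently small constant $c$.

### C.2 Preliminary Lemmas

Condition on the pilot and on the positions of the pairs. Then $R^A$ and $R^B$ are independent and identically distributed. Denote their mean by $\bar R(\psi)$.

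**Lemma C.2.** For every $p$, with probability $1-o(1)$, simultaneously for all $\psi$,
$$\big|T(\psi)-\|\bar R(\psi)\|^2\big|\le\tfrac12\|\bar R(\psi)\|^2+o(L).$$

*Proof.* Write $R=\bar R+\xi+\zeta$. Here $\xi=Y-\mathbb EY$ does not depend on $\psi$, and $\zeta$ is the centered version of
$$-(1-\chi)(Y-\hat q)-\chi(U-\hat q).$$
The rows of $\zeta$ are independent. By Step 3, each has squared norm $O(\Lambda)$.

Expand $T$. The term $\langle\xi^A,\xi^B\rangle$ is $O(\sqrt{N\log n})$ with probability $1-o(1)$. By Hoeffding's lemma, applied over pairs or rows, the other random terms are sub-Gaussian:

- The terms $\langle\bar R,\xi\rangle$ and $\langle\bar R,\zeta\rangle$ have variance proxy $O(\Lambda\|\bar R\|^2)$.
- The terms $\langle\xi^A,\zeta^B\rangle$ and $\langle\zeta^A,\xi^B\rangle$ have proxy $O(n\Lambda)$, by conditioning on the $\zeta$ factor.
- The term $\langle\zeta^A,\zeta^B\rangle$ has proxy $O(n\Lambda^2)$.

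A union bound over $\Psi$ bounds the total error by
$$\tfrac12\|\bar R\|^2+O\big(\Lambda m\log n+\Lambda\sqrt{D\log n}+\sqrt{N\log n}\big).$$
Since $m\le\sqrt D$, the second summand is $o(L)$. ∎

**Lemma C.3.** Under the null, $\|\bar R(\psi^*)\|^2\le1$ with probability $1-o(1)$.

*Proof.* Fix a row with true label laws $q^*$. The following statements hold outside an event of probability $O(n^{-20})$.

By Lemma A.2, $q^*\in\mathcal B$, the unsettled columns have total intensity $O(\log n)$, and $\sum_vNw_{uv}\|q^*(v)-\hat q(v)\|^2\lesssim\log n$.

Split an auxiliary sample into $\lceil20\log_2n\rceil$ independent Poisson parts. Apply (5), at the reduced intensity, and Markov's inequality to each part. At least one part succeeds, and adding points can only decrease $\lambda$. Hence
$$\sum_{v\text{ settled}}Nw_{uv}\min\{1,\lambda(v)\}\lesssim\dim V\cdot\log n.$$
Chernoff bounds transfer these estimates to sums over the main sample, and hence over its pairs.

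Wherever $\chi=1$ in Step 2, Lemma C.1 bounds the bias of $U$, given the auxiliary strata, by $O(n^{-20}(1+\sum_a|c_a|))=O(n^{-18})$. Hoeffding's inequality then gives
$$\|U(v)-q^*(v)\|\lesssim\sqrt{\lambda(v)\log n}+n^{-18}=o(1).$$
Thus $O(\log^{C+3}n)$ pairs have $\chi=0$, the sum in Step 3 is $O(\log^{C+2}n)$, and $\|U-\hat q\|\le2c_1\gamma$. No reset occurs.

By Markov's inequality and a union bound, with probability $1-o(1)$ the conditional reset probability is at most $n^{-10}$ in every row. Before the reset, each $R_j$ has mean $O(n^{-18})$ and second moment $O(1)$. Cauchy–Schwarz gives $\|\bar R_j\|\lesssim n^{-5}$. With probability $1-o(1)$ there are at most $n^3$ pairs. ∎

**Lemma C.4.** If $p$ is $\varepsilon$-far from $\mathcal H_K$, then $\min_\psi\|\bar R(\psi)\|^2\gtrsim L$ with probability $1-o(1)$.

*Proof.* The set of unsettled strata is determined by $\psi$ and $O(1)$ functions per row. There are $\exp(O(n\log n))$ such sets. By Chernoff and union bounds, each of them with mass at least $\varepsilon/8$ contains $\Omega(N)$ pilot points. The actual unsettled set contains $O(n\log n)=o(N)$ pilot points. Its mass is therefore below $\varepsilon/8$ for every $\psi$.

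By (5), the settled strata at which Step 2 gives $\mathbb E\chi<1/2$ have mass $O(n\Lambda/N)=o(1)$. Since $w\hat q\in\mathcal H_K$, the strata with $\mathrm{TV}(p_e,\hat q_e)\ge\varepsilon/2$ have mass at least $\varepsilon/2$.

Hence there is a set $G_\psi$ of mass at least $\varepsilon/4$, independent of the main sample, on which this discrepancy holds and $\mathbb E\chi\ge1/2$. Resets only increase $\chi$. At a pair in $G_\psi$,
$$\|\bar R_j\|\ge\mathbb E\chi_j\cdot\big(\|p_e-\hat q_e\|-2c_1\gamma\big)\gtrsim1,$$
provided $\gamma$ is small enough.

It remains to count these pairs. Split the Poisson count of each stratum into $\lceil Nw_e\rceil$ independent parts of equal mean. Each part with at least two points supplies a pair. The expected number of such parts in $G_\psi$ is at least a constant times
$$\sum_{e\in G_\psi}\min\{Nw_e,(Nw_e)^2\}\gtrsim L,$$
because strata with $w_e<\varepsilon/(8D)$ have total mass at most $\varepsilon/8$. Chernoff's inequality gives $\Omega(L)$ pairs except with probability $e^{-\Omega(L)}$. Finally, $\log|\Psi|=o(L)$. ∎

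### C.3 Main Result

**Proof of the upper bound in Theorem 1.** Under the null, Lemmas C.2 and C.3 give $T(\psi^*)=o(L)$. Under the alternative, Lemmas C.2 and C.4 give $\min_\psi T(\psi)\gtrsim L$. The test uses $O(N)$ samples. ∎

## D The Upper Bound for One Concept

### D.1 Definitions

Fix $0<\eta<1/10$, and put $\gamma=n^{-\eta}$ and $s=\lceil\gamma^{-5}(n+D^{2/3})\rceil$. A *batch* consists of $s$ fresh samples. Constants may depend on $\eta$.

The null label laws are $q_\theta(y\mid e)\propto\exp\langle\theta,a_{e,y}\rangle$. Here $a_{e,y}\in\{0,1\}^r$ indicates the coordinates $(i,y)$ and $(x,y)$, and $r=(M+d)C$.

Let $\hat q=q_{\hat\theta}$ be the least-squares fit over all tables of label laws from Lemma A.1, using a Poisson sample of mean size $s$. Under the null $p=wq_\theta$, Lemma A.2 gives $\mathrm{TV}(p,w\hat q)=o(\gamma^2)$ with probability $1-o(1)$.

We convert each later sample $(e,y)$ into a binary observation. Draw $y'\sim\hat q_e$, and output $((e,y,y'),+1)$ or $((e,y',y),-1)$ with equal probability. Call the output $(z,Y)$, and call $z$ a *contrast*. Its law is
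$$\nu(e,y,y')=\tfrac12w_e\big(p_e(y)\hat q_e(y')+p_e(y')\hat q_e(y)\big).$$
Put $\rho(z)=\mathbb E[Y\mid z]$ and $\phi_z=a_{e,y}-a_{e,y'}$. Under the null,
$$\rho(z)=\tanh\big(\langle\theta-\hat\theta,\phi_z\rangle/2\big).$$
For a set $S$ of contrasts, write $\|f\|_S^2=\sum_{z\in S}\nu(z)f(z)^2$.

### D.2 Preliminary Lemmas

The first lemma finds contrasts on which the initial fit is uniformly accurate.

**Lemma D.1.** One batch determines a set $S$ such that, under the null and with probability $1-o(1)$, we have $\nu(S)=1-o(1)$ and $|\langle\theta-\hat\theta,\phi_z\rangle|\le\gamma$ for every $z\in S$.

*Proof.* Use the unconverted samples and condition on their strata. Let $T=\sum_ja_{e_j,y_j}$, and let $Z(t)$ count the label sequences that give $T=t$. The law of $T$ is $Q(t)\propto Z(t)e^{\langle\theta,t\rangle}$. With $k=\lceil6\gamma^{-1}\log n\rceil$, define the observable ratio
$$F_z=\frac{Z(T-k\phi_z)}{Z(T)}=e^{k\langle\theta,\phi_z\rangle}\frac{Q(T-k\phi_z)}{Q(T)}.$$
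Put $z$ in $S$ if $F_z\ge n^{-3}e^{k\langle\hat\theta,\phi_z\rangle}$ holds both for $z$ and for its reversal.

The ratio $Q(T-k\phi_z)/Q(T)$ has expectation at most one. It is therefore at most $n^3$ for all $O(n^2)$ contrasts with probability $1-o(1)$. This proves the uniform bound on $S$.

Conversely, $z\in S$ whenever $|\langle\theta-\hat\theta,\phi_z\rangle|\le1/k$ and $Q(T\pm k\phi_z)\ge Q(T)/2$. Since $\mathrm{TV}(p,w\hat q)=o(\gamma^2)$, we may bound the failure probabilities with $z$ drawn from $w_ep_e(y)p_e(y')$. The first condition fails with probability $O(k\gamma^2)=o(1)$, because failure forces a relative error $\Omega(1/k)$ in $\hat q_e(y)$ or $\hat q_e(y')$.

Let $\Delta_z$ be the total variation between $Q$ and its shift by $\phi_z$. By the triangle inequality, the second condition fails with probability at most $4k\,\mathbb E\Delta_z$.

To bound this quantity, add an independent sample $(e_0,y_0)$ and put $T^+=T+a_{e_0,y_0}$. Given all strata, the labels are independent. By exchangeability,
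$$I(y_0;T^+\mid\text{strata})\le\frac{H(T^+\mid\text{strata})}{s+1}\le\frac{r\log(s+2)}{s+1}.$$
Pinsker's inequality and the triangle inequality give $\mathbb E\Delta_z\lesssim\gamma^{5/2}\sqrt{\log n}=o(1/k)$. Markov's inequality now gives $\nu(S)=1-o(1)$. ∎

An *estimator on $S$* is a procedure that uses $O(1)$ batches to output a random function $\hat f:S\to\mathbb R$. All data used to design the procedure are held fixed. Write $f=\mathbb E\hat f$. The estimator is *regular* if
$$|f(z)|\le3\gamma,\qquad\operatorname{Var}\hat f(z)\le\gamma^2,\qquad\operatorname{Var}\sum_S\nu u\hat f\lesssim\frac{\|u\|_S^2}s\quad\text{for all }z\in S,\ u:S\to\mathbb R.\tag{6}$$

**Lemma D.2.** Given a regular estimator on $S$, we can use $O(\log n)$ batches to design a regular estimator on a subset $S'$, with probability $1-o(1)$. This holds for every $p$.

Under the null, if the uniform bound of Lemma D.1 holds on $S$, then also $\nu(S\setminus S')=o(1)$, and the new mean $f'$ satisfies
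$$\|f'-\rho\|_{S'}\lesssim\gamma\|f-\rho\|_S+n^{-3}.\tag{7}$$

*Proof.* Contrasts outside $S$ contribute zero to all averages below.

**Step 1: Balance the design.** Choose coordinates on the span of the $\phi_z$ so that $\sum_S\phi_z\phi_z^\top=I$. Set $\lambda=n^{-8}$, $\tau=r/\gamma$ and $b=1-\eta/8$. For $A\succeq\lambda I$, define
$$l_A(z)=\phi_z^\top A^{-1}\phi_z,\qquad\omega_A=\min\{1,(\tau/l_A)^b\},\qquad F(A)=\lambda I+\mathbb E_\nu[\omega_A\phi\phi^\top].$$
Since $l_A\le n^8$, we have $\omega_Al_A/s\le\tau/(\gamma s)\lesssim\gamma^3$.

The map $F$ is continuous and monotone, and $F(RA)\preceq R^bF(A)$ for $R\ge1$. Its iterates from $2I$ decrease to a fixed point $A_*\succeq\lambda I$.

Start at $A=2I$ and repeatedly replace $A$ by $A'=2\hat F(A)+A/8$, where $\hat F$ is the empirical version on a new batch. Inequality (3), with $B=F(A)+A/16$, gives
$$F(A)\preceq A'\preceq4F(A)+A/4.$$
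So $A_*\preceq A\preceq RA_*$ implies $A_*\preceq A'\preceq(4R^b+R/4)A_*$. After $O(\log n)$ steps, $R=O(1)$.

Fix this $A$, and put $\omega=\omega_A$ and $H=F(A)$. Then $H$ and $A$ agree up to constant factors in the semidefinite order. On $S_0=\{z\in S:l_A(z)\le\tau\}$ we have $\omega=1$. Elsewhere $\omega l_A\ge\tau$, so
$$\nu(S\setminus S_0)\le\operatorname{tr}(A^{-1}H)/\tau\lesssim\gamma.$$

**Step 2: Fix a reference batch.** Draw contrasts $z_1,\dots,z_s$, write $\hat{\mathbb E}$ for their average, and put $\hat H=\lambda I+\hat{\mathbb E}[\omega\phi\phi^\top]$. By (3), $H/2\preceq\hat H\preceq2H$.

Write the covariance matrix of $\hat f$ as the Gram matrix of vectors $g_z$. By (6), $\|g_z\|^2\le\gamma^2$ and $\sum\nu g_zg_z^\top\preceq O(1/s)I$. Another application of (3) gives $\sum_jg_{z_j}g_{z_j}^\top\preceq O(1)I$. Equivalently,
$$\operatorname{Var}\sum_ju_j\hat f(z_j)\lesssim\sum_ju_j^2\quad\text{for all }u.\tag{8}$$
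Hold this batch fixed.

**Step 3: Define the estimator.** Let $G(t)=t-\operatorname{artanh}t=\sum_{j\ge3}c_jt^j$ and $J=\lceil3/\eta\rceil$. Draw independent copies $\hat f_0,\dots,\hat f_J$ and one new batch, with average $\tilde{\mathbb E}$. Set
$$\hat h=\sum_{j=3}^Jc_j\hat f_1\cdots\hat f_j,\qquad \hat v=\hat{\mathbb E}[\omega\phi(\hat f_0-\hat h)]+\tilde{\mathbb E}[\omega\phi(Y-\hat f_0)],$$
$$\hat f'(z)=\hat h(z)+\phi_z^\top\hat H^{-1}\hat v\qquad(z\in S_0).$$

Telescoping the products gives $\hat h-\mathbb E\hat h=\sum_i(\hat f_i-f)B_i$. Here $B_i$ depends only on earlier copies, and $\mathbb EB_i(z)^2\lesssim\gamma^4$. The terms are martingale differences. Hence $\hat h$ satisfies (8) and the last bound in (6), and has pointwise variance $O(\gamma^6)$.

Apply (8) to the first part of $\hat v$. Apply the law of total variance and (6) to the second part. Together they give $\operatorname{Cov}\hat v\preceq O(1/s)H$, and therefore
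$$\operatorname{Cov}(\hat H^{-1}\hat v)\preceq O(1/s)H^{-1}.$$
On $S_0$, it follows that $\operatorname{Var}\hat f'(z)\lesssim\gamma^6+\tau/s\lesssim\gamma^4$. Since $\sum_{S_0}\nu\phi\phi^\top\preceq H$, the last bound in (6) also holds for $\hat f'$.

The median of $O(\log n)$ copies estimates every $f'(z)$ within $\gamma/2$. Let $S'$ consist of the points of $S_0$ where this median has absolute value at most $2\gamma$. Fresh copies are then regular on $S'$.

**Step 4: Bound the bias.** Under the null, $\rho=\phi^\top\beta+G(\rho)$ on $S$, where $\|\beta\|^2=\sum_S(\phi^\top\beta)^2\lesssim n^2$. Put $\Delta=f-\rho$ and $\Delta'=\mathbb E\hat h-G(\rho)$. Taylor's formula gives $|\Delta'|\lesssim\gamma^2|\Delta|+n^{-3}$. Substitution yields
$$f'-\rho=\Delta'+\phi^\top\hat H^{-1}\Big\{(\hat{\mathbb E}-\mathbb E_\nu)[\omega\phi(\Delta-\Delta')]-\mathbb E_\nu[\omega\phi\Delta']-\lambda\beta\Big\}.$$

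For every vector $v$, we have $\|\phi^\top\hat H^{-1}v\|_{S_0}\lesssim\|H^{-1/2}v\|$. In this last norm:

- The first term in braces has mean square $O(\gamma^3)\|\Delta-\Delta'\|_S^2$ over the reference batch. It is thus at most $\gamma\|\Delta-\Delta'\|_S$ with probability $1-O(\gamma)$.
- The second term is at most $\|\Delta'\|_S$.
- The third term is at most $\sqrt\lambda\|\beta\|\lesssim n^{-3}$.

This proves (7) on all of $S_0$, and its right side is $O(\gamma^2)$. On $S_0\setminus S'$ we have $|f'-\rho|\ge\gamma$, so that set has mass $O(\gamma^2)$. ∎

### D.3 Main Result

**Proof of the upper bound in Theorem 2.** Start with the set from Lemma D.1 and $\hat f=0$. Apply Lemma D.2 a total of $\lceil3/\eta\rceil$ times. We obtain a regular estimator on a set $S$. Under the null, $\nu(S)=1-o(1)$ and $\|f-\rho\|_S\lesssim n^{-3}$.

Reject if more than an $\varepsilon/4$ fraction of a new batch falls outside $S$. In the rest of the analysis we may assume $\nu(S^c)\le\varepsilon/3$. Define
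$$g(e,y)=\sum_{y':\,(e,y,y')\in S}\nu(e,y,y')\,(\rho-f)(e,y,y').$$
Under the null, $\|g\|_1\lesssim n^{-3}$. The unrestricted sum $\sum_{y'}\nu\rho$ equals $w_e(p_e(y)-\hat q_e(y))/2$. Under the alternative, therefore,
$$\|g\|_1\ge\varepsilon-\varepsilon/3-3\gamma\ge\varepsilon/2.$$

Let $N_e$ be the stratum counts of another batch, and put $W_e=1/(1+N_e)$. Use the inner product weighted by $W$, and set $t_0=\varepsilon^2/(8C(D+s))$. Under the null, $\|g\|_W^2=o(t_0)$. Under the alternative, Cauchy–Schwarz gives $\|g\|_W^2\ge2t_0$.

A new batch and an independent copy of $\hat f$ give the unbiased estimate
$$\hat g(e,y)=\frac1s\sum_j\mathbf 1\{z_j\in S\text{ begins with }(e,y)\}\,(Y_j-\hat f(z_j)).$$
By (6) and the law of total variance, $\operatorname{Cov}\hat g\preceq O(1/s)\operatorname{diag}(w_e)$. Let $\Sigma$ be the covariance of $W^{1/2}\hat g$. Since $\mathbb EW_e^2\le1/(sw_e)$,
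$$\mathbb E\|\Sigma\|_F^2\lesssim s^{-2}\sum_ew_e^2\,\mathbb EW_e^2\le s^{-3}=o(t_0^2).$$

For two independent copies, $\langle\hat g_1,\hat g_2\rangle_W$ has mean $\|g\|_W^2$ and variance at most $2\|g\|_W^2\|\Sigma\|_F+\|\Sigma\|_F^2$. By Chebyshev's inequality, thresholding it at $t_0$ has error probability $o(1)$. The test uses $O(s\log n)$ samples, and $\eta$ was arbitrary. ∎

## E Many Clients with Few Samples

### E.1 Preliminary Lemmas

Put $t_*=2K\ell$. For a positive concept $\kappa$ and an oriented cycle $c$, define
$$\omega_c=\frac{\kappa^{c^+}}{\kappa^{c^+}+\kappa^{c^-}},\qquad f_c(P)=(1-\omega_c)P^{c^+}-\omega_cP^{c^-},\qquad\Phi_\kappa=\sum_cf_c^2.$$
The polynomial $\Phi_\kappa$ has degree at most $2\ell$, and its coefficients are bounded uniformly in $\kappa$. It vanishes at every matrix $a(x)b(y)\kappa(x,y)$.

**Lemma E.1.** If $0<\delta\le1$ and $\Phi_\kappa(P)\le\delta^{2\ell}$, then some positive $a,b$ satisfy $|a(x)b(y)\kappa(x,y)-P(x,y)|\le\delta$ for all $x,y$.

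*Proof.* The desired inequalities are difference constraints on $\log a$ and $-\log b$. If they are infeasible, the negative-cycle criterion gives a cycle $c$ of length $2j\le2\ell$ with
$$(1-\omega_c)\prod_{c^+}(P-\delta)_+>\omega_c\prod_{c^-}(P+\delta).$$
In particular, $P>\delta$ on $c^+$. Expanding the products gives
$$P^{c^+}\ge\prod_{c^+}(P-\delta)+\delta^j,\qquad P^{c^-}\le\prod_{c^-}(P+\delta)-\delta^j.$$
Hence $f_c(P)>\delta^j\ge\delta^\ell$, a contradiction. ∎

**Lemma E.2.** There are finitely supported priors $\Pi_0,\Pi_1$, on distributions whose support is one fixed cycle $c$ of length $2\ell$, such that:

1. The atoms of $\Pi_0$ belong to $K$ concepts.
2. Some $K+1$ atoms of $\Pi_1$ pairwise violate (1).
3. The moments of the two priors agree in every order below $t_*$.

*Proof.* Let $Q$ be a polynomial of degree $\ell$ with $\ell$ simple roots in $(0,1)$. For small $\delta>0$, the polynomial $\prod_{j=1}^\ell(\tau+j)+\delta Q(\tau)$ has $\ell$ negative roots. It is therefore a product of $\ell$ affine functions that are positive on $[0,1]$.

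Place these functions on $c^+$, place $\tau+1,\dots,\tau+\ell$ on $c^-$, and normalize. The resulting distributions $P_\tau$ trace a line segment, and
$$P_\tau^{c^+}/P_\tau^{c^-}=1+\delta Q(\tau)\Big/\prod_j(\tau+j).$$
This ratio takes every value sufficiently close to one at $\ell$ interior points. Choose $K$ such values, and let $\Pi_0$ be uniform on the resulting $K\ell$ points. Positive vectors on a cycle with equal ratios are row and column rescalings of each other. This proves the first property.

Parametrize the segment affinely. The map from $K\ell$ weights and $K\ell$ locations to the moments of orders $0,\dots,2K\ell-1$ has a nonsingular Jacobian at $\Pi_0$. Indeed, a vector in its left kernel would be a polynomial of degree below $2K\ell$ with $K\ell$ double roots.

Add a small positive mass at each of $K+1$ points of the segment with distinct ratios. By the inverse function theorem, a small adjustment of the original weights and locations restores all these moments, including the total mass. The resulting probability measure is $\Pi_1$. ∎

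### E.2 Main Result

**Proof of Theorem 3.** *Upper bounds.* For $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_K)$, put $\Phi_{\boldsymbol\kappa}=\prod_k\Phi_{\kappa_k}$. On probability vectors we can write
$$\Phi_{\boldsymbol\kappa}(P)=\langle h_{\boldsymbol\kappa},P^{\otimes t_*}\rangle,$$
with $\|h_{\boldsymbol\kappa}\|_\infty=O(1)$ uniformly in $\boldsymbol\kappa$.

Divide the $N_i$ samples of each client into $\lfloor N_i/t_*\rfloor$ tuples of length $t_*$. Let $X$ be the histogram of all tuples, and use the statistic $\inf_{\boldsymbol\kappa}\langle h_{\boldsymbol\kappa},X\rangle$. Let $N$ be the expected total sample size, with Poisson sampling in part (b).

The histogram has boundedly many entries, each with variance $O(N)$. The statistic is therefore within $O(\sqrt N)$, in expected absolute error, of
$$\inf_{\boldsymbol\kappa}\sum_i\mathbb E\lfloor N_i/t_*\rfloor\,\Phi_{\boldsymbol\kappa}(P_i).\tag{9}$$
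Under the null, (9) is zero. This includes the closure in Definition 1, because the polynomials are uniformly Lipschitz.

Under the alternative, apply Lemma E.1 with $\delta=\varepsilon/(2dC)$. A client with $\Phi_{\boldsymbol\kappa}(P_i)\le\delta^{t_*}$ is within total variation $\varepsilon/2$ of a normalized rescaling of some $\kappa_k$. For every $\boldsymbol\kappa$, the remaining clients must therefore have weight at least $\varepsilon/2$.

In part (a), this makes (9) of order $N$, which proves consistency.

In part (b), take $N\le M$. Among the remaining clients, those with $\pi_i\ge\varepsilon/(4M)$ have weight at least $\varepsilon/4$. Since
$$\mathbb E\lfloor N_i/t_*\rfloor\gtrsim\min\{N\pi_i,(N\pi_i)^{t_*}\},$$
the quantity (9) is $\Omega(N(N/M)^{t_*-1})$. This exceeds any prescribed multiple of $\sqrt N$ when $N$ is a sufficiently large multiple of $M^{1-1/(2t_*-1)}$.

*Lower bounds.* For part (a), draw the $P_i$ independently from one of the priors in Lemma E.2. If $t<t_*$, the two data laws are identical. Under $\Pi_0$, the federation lies in $\mathcal H_K$.

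Under $\Pi_1$, with probability $1-o(1)$, there are $\Omega(M)$ disjoint sets of $K+1$ clients carrying the special atoms. All pairs in such a set violate (1), and continue to do so after a sufficiently small perturbation. Each set thus contributes $\Omega(1/M)$ to the distance from $\mathcal H_K$. The federation is $\Omega(1)$-far.

For part (b), apply Lemma B.2 with clients as blocks, $t=t_*$, and $U$ any atom of $\Pi_0$. The null table still lies in $\mathcal H_K$. The total intensity is between $\alpha M$ and $3\alpha M$ with probability $1-o(1)$, so the same distance argument applies to the clients of intensity $\alpha$. Hence
$$N_K\gtrsim\alpha M\asymp M^{1-1/(4K\ell-1)}.\qquad∎$$
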